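\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\locs}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Limits of Vecchia approximation for semi-elliptic\\ Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a Gaussian process has the reciprocal of an elliptic polynomial as its spectral density, and is observed with boundary conditioning at $n$ regularly spread inputs in $\R^d$. Vecchia approximation is then known to converge in Kullback--Leibler (KL) divergence with conditioning sets of size $O(\log^d n)$. We ask whether ellipticity is needed. We keep boundary conditioning and consider semi-elliptic polynomials, which may have a different order in each coordinate, as in space-time diffusions. For every such polynomial that is not elliptic, we construct regular designs on which convergence requires conditioning sets of polynomial size, under every ordering. For the damped stochastic heat equation in one space dimension, observed on a square grid, we find the optimal rate. Over all orderings and all conditioning sets of size at most $m=n^a$, $0<a<1/4$, the smallest KL divergence is $n^{3/4+o(1)}m^{-4}$. The critical exponent is therefore $3/16$. If the grid is rotated by $30$ degrees, size $O(\log^2 n)$ suffices for the same process.
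\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are a standard description of quantities that vary over space and time. Many useful GPs solve stochastic partial differential equations, and their spectral densities have the form $1/\psi$ for a polynomial $\psi$. Such fields are Markov \citep{Rozanov1982}. For Mat\'ern fields of integer order, $\psi$ is elliptic. For diffusions it is not, because time and space enter with different orders \citep{Jones1997,Stein2005}.

A direct evaluation of the likelihood of $n$ observations takes $O(n^3)$ operations. \citet{Vecchia1988} lowered the cost to $O(nm^3)$ by letting each observation depend on at most $m$ earlier ones. Accuracy depends on the ordering and on the conditioning sets. Proposals include adding distant points \citep{Stein2004}, maximin ordering \citep{Guinness2018}, correlation-based distances \citep{Kang2023}, and greedy selection \citep{Huan2023}. For space-time data these choices remain an active subject \citep{Datta2016,Gyger2026,Lee2026}.

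The main guarantees concern the elliptic case. Building on \citet{SchaferSO}, \citet{SchaferKO} showed that $m=O(\log^d(n/\epsilon))$ gives Kullback--Leibler (KL) divergence at most $\epsilon$ for Green's functions of elliptic boundary-value problems at regularly spread inputs. \citet[Proposition~1]{Kang2024} deduced that the KL divergence vanishes with $m$ of order $\log^d n$ when $\psi$ is uniformly elliptic and the process is conditioned to be zero outside the domain. Their results on prediction and estimation rest on this convergence. Less is known when smoothness depends on direction. The screening theorem of \citet{Stein2002} excludes this case. \citet{Stein2011} studied it through examples with a fixed number of observations, and conjectured that a qualitative screening effect holds widely. The guarantees of \citet{Kang2023} apply to processes that become isotropic after a transformation of the inputs. These works leave open whether a polylogarithmic $m$ suffices for a diffusion once the ordering and the neighbors are well chosen.

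In this paper, we show that it does not. We work with semi-elliptic polynomials and boundary conditioning throughout. In this class, polylogarithmic conditioning sets suffice on all regular designs if and only if $\psi$ is elliptic. For the damped stochastic heat equation on a square grid in the plane, we prove upper and lower bounds that match up to a factor $n^{o(1)}$, and they place the threshold for KL convergence at $m=n^{3/16+o(1)}$. Our lower bounds hold for every ordering and every choice of conditioning sets. We also show that $O(\log^d n)$ is recovered, for every semi-elliptic model, on the lattices that \citet{Frolov1976} used for numerical integration.

Section~\ref{sec:vecchia} sets up notation, and Section~\ref{sec:asymp} states the results. Section~\ref{sec:examples} applies them to specific models, and Section~\ref{sec:disc} lists open questions. All proofs are in the Supplementary Material.

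\section{Gaussian process and optimal Vecchia approximation}\label{sec:vecchia}

Let $y(\cdot)$ be a centered GP on $\X\subset\R^d$ with covariance function $K$. It is observed on a design $\locs\subset\X$ of $n\ge 2$ distinct inputs. Given an ordering $\bx_1,\dots,\bx_n$, write $y_i=y(\bx_i)$, and let $p$ and $\bK$ be the density and covariance matrix of $\by=(y_1,\dots,y_n)^\top$. Conditioning sets $g(i)\subset\{1,\dots,i-1\}$ define the Vecchia density $\hat p(\by)=\prod_i p(y_i\mid\by_{g(i)})$. Its error is \citep[e.g.,][]{Guinness2018}
\begin{equation}\label{eq:kl}
\KL(p\,\|\,\hat p)=\frac12\sum_{i=1}^n\log\frac{\operatorname{var}(y_i\mid \by_{g(i)})}{\operatorname{var}(y_i\mid y_1,\dots,y_{i-1})}.
\end{equation}
We study the smallest attainable error,
\[
\D(\locs,m)=\min\big\{\KL(p\,\|\,\hat p):\ \text{any ordering, any sets with } |g(i)|\le m\big\}.
\]
This quantity is nonincreasing in $m$. Vecchia approximation minimizes the KL divergence among inverse Cholesky factors with a given sparsity pattern \citep[Theorem~2.1]{SchaferKO}. A lower bound on $\D(\locs,m)$ therefore applies to every triangular factor with at most $m$ off-diagonal entries per column, however it is computed.

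\section{Asymptotic limits of Vecchia approximation}\label{sec:asymp}

We first treat the whole semi-elliptic class, and then obtain the exact exponent for the heat equation. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

\subsection{Vecchia approximation to semi-elliptic GPs}

We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] Domain: $\X\subset\R^d$ is a bounded open Lipschitz domain.
\item[\textbf{(A2)}] Regular designs: Along a sequence of designs with $n\to\infty$, the separation $\min_i\dist(\bx_i,(\locs\setminus\{\bx_i\})\cup\partial\X)$ is at least a fixed multiple of the fill distance $\sup_{\bx\in\X}\dist(\bx,\locs\cup\partial\X)$. Both are then of order $n^{-1/d}$.
\item[\textbf{(A3)}] Semi-elliptic spectrum: $K_0(\bx)=(2\pi)^{-d}\int e^{\mathrm{i}\bo\cdot\bx}\psi(\bo)^{-1}d\bo$ for a real polynomial $\psi$ with $\psi(-\bo)=\psi(\bo)$ and
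\[
\psi(\bo)\asymp 1+\sum_{k=1}^d\omega_k^{2s_k},
\]
where $s_1,\dots,s_d$ are positive integers with $\sum_k 1/s_k<2$.
\item[\textbf{(A4)}] Boundary conditioning: $K$ is the covariance of the stationary GP with covariance $K_0$, given that the process is zero on $\X^c=\R^d\setminus\X$.
\end{itemize}
Assumptions (A1), (A2) and (A4) follow \citet{Kang2024}. The inequality $\sum_k1/s_k<2$ says that the variance is finite. The polynomial $\psi$ is elliptic exactly when $s_1=\dots=s_d$, and the spectral assumption of \citet{Kang2024} falls in this case.

The natural neighborhoods for (A3) are translates of the boxes
\[
B_\lambda=\prod_{k=1}^d\big[-\lambda^{1/s_k},\lambda^{1/s_k}\big],\qquad\lambda>0.
\]
We call $\locs$ \emph{$\lambda$-dense} if every translate of $B_\lambda$ meets $\locs\cup\X^c$. Let $s_{\min}=\min_ks_k$, and let $\bar s=d/\sum_k s_k^{-1}$ be the harmonic mean. A lattice $\Lambda\subset\R^d$ is \emph{admissible} if $\prod_k|z_k|$ is bounded away from zero over its nonzero vectors $\mathbf z$. The integers of a totally real number field give such a lattice in every dimension \citep{Frolov1976,Skriganov1994}.

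\begin{proposition}[Sufficient size of conditioning sets]\label{prop:upper}
Assume (A1), (A3) and (A4), and fix $a,b>0$. Let $\locs$ be $\lambda$-dense with separation at least $n^{-b}$, and suppose that no translate of $B_\lambda$ contains more than $R$ inputs. Then
\[
m\ge CR\log^d n\quad\Longrightarrow\quad \D(\locs,m)\le n^{-a},
\]
where $C$ depends only on $a$, $b$, $\psi$ and $\X$. In particular, one can take
\begin{itemize}
\item[(i)] $R=O(n^{1-s_{\min}/\bar s})$ for any designs satisfying (A2);
\item[(ii)] $R=O(1)$ for $\locs=\{\bx\in h\Lambda\cap\X:\dist(\bx,\partial\X)\ge h^d\}$ as $h\to0$, if $\Lambda$ is admissible.
\end{itemize}
\end{proposition}

Proposition~\ref{prop:upper} is an anisotropic version of the bound of \citet{SchaferKO}. For elliptic $\psi$, part (i) gives the known size $O(\log^d n)$. Otherwise it loses a power of $n$. The designs in part (ii) avoid this loss. They are evenly spread, although their inputs may lie closer to $\partial\X$ than (A2) permits. Our first main result shows that a polynomial loss under (A2) is unavoidable.

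\begin{proposition}[Necessity of ellipticity]\label{prop:lower}
Assume (A1), (A3) and (A4), with $s_1,\dots,s_d$ not all equal. There are constants $c,\gamma>0$ and a nested sequence of designs satisfying (A2) such that
\[
\KL\big(\mathcal N(\mathbf 0,\bK)\,\|\,\mathcal N(\mathbf 0,\hat\bQ^{-1})\big)\ge c\,n^{1/4}
\]
for every positive-definite $\hat\bQ$ with at most $n^{1+\gamma}$ nonzero entries. In particular, for large $n$ in this sequence, $\D(\locs,m)\ge c\,n^{1/4}$ whenever $m\le n^{\gamma/3}$.
\end{proposition}

Together, the two propositions give a characterization. Under (A1), (A3) and (A4), polylogarithmic conditioning sets achieve KL convergence on every regular sequence of designs \emph{if and only if $\psi$ is elliptic}. Proposition~\ref{prop:lower} also rules out approximations whose precision matrix is sparse while its Cholesky factor is not. Its designs are slightly sheared lattices chosen for the purpose. We next show that an ordinary square grid can already force polynomial growth.

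\subsection{Vecchia approximation to the stochastic heat equation}

Let $d=2$, write $\bx=(x,t)$, and take
\begin{equation}\label{eq:heat}
\psi(\xi,\tau)=\tau^2+(1+\xi^2)^2 .
\end{equation}
This is the spectrum of the stationary solution of $(\partial_t+1-\partial_x^2)y=\dot W$, where $\dot W$ is space-time white noise. It satisfies (A3) with $(s_1,s_2)=(2,1)$.

\begin{proposition}[Optimal rate on the square grid]\label{prop:heat}
Assume (A4) with $\X=(0,1)^2$ and $\psi$ as in \eqref{eq:heat}. Let $\locs=h\Z^2\cap\X$, where $1/h$ is an integer, and fix $0<\epsilon<1/8$. For all sufficiently large $n$,
\begin{align}
\D(\locs,m)&\ge n^{3/4-\epsilon}\,m^{-4}\qquad\text{if } 1\le m\le n^{1/4-\epsilon},\label{eq:heatlower}\\
\D(\locs,m)&\le n^{3/4+\epsilon}\,m^{-4}\qquad\text{if } n^{\epsilon}\le m\le n^{1/4-\epsilon}.\label{eq:heatupper}
\end{align}
\end{proposition}

Proposition~\ref{prop:heat} implies that, for $m=\lfloor n^a\rfloor$, the optimal KL divergence tends to infinity if $a<3/16$ and to zero if $a>3/16$. There is a second transition at $a=1/4$. Below it the error is $n^{3/4-4a+o(1)}$. Above it the error is smaller than every power of $n$, by Proposition~\ref{prop:upper}(i). The exponent $1-s_{\min}/\bar s=1/4$ in that proposition is thus sharp for this model.

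The rate has a simple interpretation. At a fixed time the stationary process has an exponential covariance, so two neighbors screen perfectly within one time slice. Consecutive slices interact through smooth spatial averages of width $\sqrt h$, and the grid holds about $h^{-3/2}\asymp n^{3/4}$ such windows. The best reconstruction of one average from $m$ values has relative mean squared error of order $m^{-2}$. One such factor is lost on each of the two interacting slices. The upper bound uses a coarse subset of every slice to estimate the averages, in the spirit of the distant conditioning points of \citet{Stein2004}.

\section{Examples}\label{sec:examples}

\paragraph{Rotating the grid.} Rotating $\Z^2$ by $30$ degrees gives the vectors $\frac12(\sqrt3j-l,\ j+\sqrt3l)$ with $j,l\in\Z$. Let $r=(j^2+l^2)^{1/2}>0$. Since $|3j^2-l^2|\ge1$ and $|j^2-3l^2|\ge1$, both coordinates have absolute value at least $1/(4r)$. The larger is at least $r/\sqrt2$, so the lattice is admissible. For the heat equation on the unit square, Proposition~\ref{prop:upper}(ii) therefore gives KL convergence with $m=O(\log^2n)$. The unrotated grid of the same spacing needs $m\ge n^{3/16-o(1)}$.

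\paragraph{Removing only ellipticity.} \citet{Kang2024} also ask that $\psi$ be even in each variable and have half-degree $s>d$. The polynomial $1+\omega_1^8+\omega_2^6$ has both properties, and even $s_{\min}>d$. By Proposition~\ref{prop:lower}, their Proposition~1 becomes false if ellipticity alone is deleted from its hypotheses, whatever ordering and conditioning sets are used.

\paragraph{Higher-dimensional diffusions.} The model $\psi=\tau^2+(1+\|\bm\xi\|^2)^4$ on $\R^2\times\R$ belongs to the family of \citet{Jones1997}. The model $\psi=\{\tau^2+(1+\|\bm\xi\|^2)^2\}^2$ on $\R^3\times\R$ is studied by \citet{Stein2005,Stein2011}. With boundary conditioning, both need polynomial $m$ on some regular designs. On all regular designs, sizes $O(n^{1/2}\log^3n)$ and $O(n^{3/8}\log^4n)$ suffice, respectively. On admissible lattices, the powers of $n$ can be dropped.

\section{Discussion}\label{sec:disc}

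The Markov property, regular inputs and boundary conditioning do not together guarantee an asymptotically exact Vecchia approximation with polylogarithmic conditioning sets. Among semi-elliptic models, this guarantee is equivalent to ellipticity. For the heat equation on a square grid, no ordering or selection rule removes the obstruction, but a change of design does. The exponent $3/16$ is small, so at moderate sample sizes the algebraic decay in $m$ is likely to matter more than the threshold itself.

Several questions remain. The exponent $\gamma$ in Proposition~\ref{prop:lower} is not optimized, and we have found the sharp rate only for \eqref{eq:heat}. We do not treat polynomials outside the semi-elliptic class. Finally, our lower bounds concern the joint distribution. They do not exclude efficient estimation of a particular covariance parameter with smaller conditioning sets.

\newpage
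\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}

\section{Proofs for semi-elliptic GPs}

Constants $c,C>0$ may change from line to line and never depend on $n$, $m$ or the ordering. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$.

The reproducing-kernel Hilbert space $H_0$ of $K_0$ has norm
\[
\|u\|^2=(2\pi)^{-d}\int\psi\,|\hat u|^2\asymp\|u\|_{L^2}^2+\sum_k\|\partial_k^{s_k}u\|_{L^2}^2 .
\]
Its elements are continuous, with $\sup|u|\le C\|u\|$. Because $\psi$ is a polynomial, functions with disjoint compact supports are orthogonal. The space of $K$ is $H=\{u\in H_0:u=0\text{ on }\X^c\}$. Put $\kappa_j=K(\cdot,\bx_j)$ and $V=\operatorname{span}\{\kappa_1,\dots,\kappa_n\}$. The projection of $f\in H$ onto $V$ agrees with $f$ on $\locs$. Let $\phi_1,\dots,\phi_n$ be the Gram--Schmidt orthonormalization of $\kappa_1,\dots,\kappa_n$. Then $\phi_i$ vanishes at $\bx_1,\dots,\bx_{i-1}$.

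\begin{lemma}\label{lem:dual}
Let $e_i=\sup\{\langle\phi_i,f\rangle: f\in H,\ \|f\|\le1,\ f(\bx_j)=0\text{ for } j\in g(i)\cup\{i\}\}$. Then $\KL(p\,\|\,\hat p)\ge\frac12\sum_ie_i^2$. If $e_i^2\le\frac12$, index $i$ contributes at most $e_i^2$ to \eqref{eq:kl}.
\end{lemma}

\begin{proof}
The number $e_i$ is the distance from $\phi_i$ to $\operatorname{span}\{\kappa_j:j\in g(i)\cup\{i\}\}$. Let $\chi$ be the component of $\kappa_i$ orthogonal to all $\kappa_j$ with $j\in g(i)$. Since $\phi_i$ is also orthogonal to these,
\[
1-e_i^2=\frac{\langle\phi_i,\chi\rangle^2}{\|\chi\|^2}=\frac{\operatorname{var}(y_i\mid y_1,\dots,y_{i-1})}{\operatorname{var}(y_i\mid\by_{g(i)})}.
\]
So index $i$ contributes $-\frac12\log(1-e_i^2)$.
\end{proof}

The next lemma applies the subspace iteration of \citet{Kornhuber2016} to the boxes $B_\lambda$. See \citet{Owhadi2019} for its use with elliptic operators of any order.

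\begin{lemma}\label{lem:decay}
Assume (A3). Let $Z\subset\R^d$ meet every translate of $B_\lambda$. Put $W=\{u\in H_0:u=0\text{ on }Z\}$, and let $\Pi_Z$ be the orthogonal projection onto $W^\perp$. The following hold with constants depending only on $\psi$.
\begin{itemize}
\item[(a)] $\|u\|_{L^2}\le C\lambda\|u\|$ for all $u\in W$.
\item[(b)] For compactly supported $v\in H_0$ and an integer $L\ge0$, there is $v^L$ supported in $\supp v+2LB_\lambda$ with $\|\Pi_Zv-v^L\|\le e^{-cL}\|v\|$. It depends on $Z$ only through the part of $Z$ in $\supp v+2LB_\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Rescale the coordinates so that $B_\lambda$ becomes $B_\theta$, for a small constant $\theta\le1$. Write $[f]^2=\|f\|_{L^2}^2+\sum_k\|\partial_k^{s_k}f\|_{L^2}^2$. The function $(1+\sum_k\omega_k^{2s_k})^{-1}$ is integrable. Fourier inversion and dominated convergence therefore give $|f(\bx)-f(\bx')|^2\le\iota(\theta)[f]^2$ for $\bx-\bx'\in B_\theta$, where $\iota(\theta)\to0$ as $\theta\to0$.

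Apply this to $f=\zeta(\cdot-\mathbf j)u$ for $\mathbf j\in\Z^d$, where $\zeta$ is a smooth cutoff equal to one on $[-2,2]^d$. Take $\bx\in\mathbf j+[0,1]^d$, and let $\bx'\in\bx+B_\theta$ be a zero of $u$. Integrate over $\bx$ and sum over $\mathbf j$, using the Leibniz rule and
\begin{equation}\label{eq:interp}
\|\partial_k^ru\|_{L^2}\le\|u\|_{L^2}^{1-r/s_k}\|\partial_k^{s_k}u\|_{L^2}^{r/s_k},\qquad 0\le r\le s_k.
\end{equation}
This gives $\|u\|_{L^2}^2\le C\iota(\theta)[u]^2$. For small $\theta$ we get $\|u\|_{L^2}^2\le\sum_k\|\partial_k^{s_k}u\|_{L^2}^2$. Undoing the scaling proves (a).

(b) Consider the translates of $B_\lambda$ centered at the points of $\prod_k\lambda^{1/s_k}\Z$. Take a subordinate smooth partition of unity $\{\zeta_j\}$ with $|\partial_k^r\zeta_j|\le C\lambda^{-r/s_k}$. By (a) and \eqref{eq:interp}, $\sum_j\|\zeta_ju\|^2\le C\|u\|^2$ for $u\in W$. Let $P_j$ be the orthogonal projection onto the functions in $W$ supported in the $j$th box, and put $T=3^{-d}\sum_jP_j$. The boxes split into $3^d$ families of disjoint boxes, so $0\le T\le1$. For $u\in W$,
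\[
\|u\|^2=\sum_j\langle\zeta_ju,P_ju\rangle\le C\|u\|\,\langle Tu,u\rangle^{1/2}.
\]
Thus $T\ge c$ on $W$, while $T=0$ on $W^\perp$. Hence $v^L=(1-T)^Lv$ satisfies the error bound. Each application of $T$ involves only the boxes that meet the current support, which proves the other claims.
\end{proof}

Suppose that $v_j\in H$ equals one at $\bx_j$ and zero at the other inputs. Its projection onto $V$ is $\Pi_{\locs\cup\X^c}v_j=\sum_l(\bK^{-1})_{jl}\kappa_l$. Therefore
\begin{equation}\label{eq:prec}
(\bK^{-1})_{jl}=\langle\Pi_{\locs\cup\X^c}v_j,v_l\rangle .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Suppose that the first $i$ inputs are $\lambda'$-dense, and write $\phi_i=\sum_{j\le i}\mu_j\kappa_j$. Comparing volumes gives $\lambda'\ge n^{-C}$. We can thus choose the $v_j$ above to be smooth bumps supported in $\bx_j+B_{\lambda'}$ with $\|v_j\|\le n^C$. Let $Z=\{\bx_1,\dots,\bx_i\}\cup\X^c$. Then $\phi_i=\Pi_Zv_i/\|\Pi_Zv_i\|$, and the denominator is at least $c$ because $\Pi_Zv_i$ equals one at $\bx_i$. Since $\mu_j=\langle\phi_i,v_j\rangle$, Lemma~\ref{lem:decay}(b) yields
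\begin{equation}\label{eq:tail}
\sum_{j:\ \bx_j\notin\bx_i+LB_{\lambda'}}|\mu_j|\le n^Ce^{-cL},\qquad L\ge2.
\end{equation}

Let $s_*=\max_ks_k$, and use a maximin ordering for the metric $\max_k|x_k-x_k'|^{s_k/s_*}$. Its balls of radius $r$ are the translates of $B_{r^{s_*}}$. Put $r_0=\lambda^{1/s_*}$. For $i\ge2$, let $r_i$ be the distance from $\bx_i$ to the earlier inputs. The first $i$ inputs are $r_i$-separated, and every input is within $r_i$ of them. They are thus $\lambda_i$-dense for $\lambda_i=(r_0+r_i)^{s_*}$. A translate of $B_{\lambda_i}$ is covered by $C$ balls of radius $\max(r_0,r_i)/3$, so it contains at most $CR$ of them.

Let $g(i)$ index the earlier inputs in $\bx_i+LB_{\lambda_i}$. Then $|g(i)|\le CRL^d$, and $e_i\le n^Ce^{-cL}$ by \eqref{eq:tail}. Taking $L$ to be a large multiple of $\log n$ and applying Lemma~\ref{lem:dual} proves the main claim.

For (i), take $\lambda=(Cn^{-1/d})^{s_{\min}}$. By separation, a translate of $B_\lambda$ contains at most $Cn\prod_k\lambda^{1/s_k}\le Cn^{1-s_{\min}/\bar s}$ inputs.

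For (ii), note that diagonal matrices of determinant one preserve $\prod_k|z_k|$. The images of $\Lambda$ under these matrices therefore have a fixed covolume and no short nonzero vectors. By Mahler's compactness theorem \citep[Chapter~V]{Cassels1959}, such a family of lattices is relatively compact, so its covering radii are bounded. Choose $\lambda$ with $\prod_k\lambda^{1/s_k}=Ch^d$ for a large $C$. Then every translate of $B_\lambda$ contains at least one and at most $O(1)$ points of $h\Lambda$. Each $\lambda^{1/s_k}$ exceeds $h^d$ for small $h$, so $\locs$ is $2^{s_*}\lambda$-dense.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We build a regular lattice that, measured in the boxes $B_\lambda$, consists of densely sampled parallel lines. We then show that the interaction between different lines is spread over many entries of the precision matrix.

\emph{Step 1: The design.} Assume that $s_1=\max_ks_k$, so that $\sigma=(d-1)^{-1}\sum_{k\ge2}s_1/s_k>1$. Let $1/h$ and $r\ge2$ be powers of two. With $\mathbf e_k$ the unit vectors, let $\Lambda_0$ be generated by $h(\mathbf e_k-\mathbf e_{k+1}/r)$ for $k<d$ and by $h\mathbf e_d$. Put $\eta=hr^{d-1}$. Induction on $k$ shows that $\eta\Z^d\subset\Lambda_0\subset(h/r)\Z^d$, and that $\Lambda_0$ projects onto $(h/r)\Z^{d-1}$ in the last $d-1$ coordinates. Since its covolume is $h^d$, it meets the first axis in $\eta\Z$.

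Fix an admissible lattice $\mathbf A\Z^{d-1}$ with $\det\mathbf A=1$, where $\mathbf A=1$ if $d=2$. Set
\[
\Lambda=\operatorname{diag}(1,\mathbf A)\Lambda_0,\qquad \locs=\{\bx\in\Lambda\cap\X:\dist(\bx,\partial\X)\ge h\}.
\]
The basis matrix of $\Lambda/h$ and its inverse are bounded uniformly in $r$. Hence (A2) holds and $n\asymp h^{-d}$. Define $\lambda$ by $\prod_{k\ge2}\lambda^{1/s_k}=(h/r)^{d-1}$, and put
\[
M=\lambda^{1/s_1}/\eta=h^{1/\sigma-1}r^{-(d-1+1/\sigma)}.
\]
Fix $0<\beta<\min\{1-1/\sigma,\ d/(8s_1+6)\}$, and choose $r$ so that $M\asymp h^{-\beta}$. Then $\lambda,\eta\to0$ as $h\to0$. By the inclusions for $\Lambda_0$, the designs are nested along a subsequence.

Divide the $k$th coordinate by $\lambda^{1/s_k}$. After multiplication of the process by a constant, which does not affect the claim, its spectral density becomes $1/\psi_\lambda$, where
\[
\psi_\lambda(\bo)=\lambda^2\psi\big((\lambda^{-1/s_k}\omega_k)_k\big)\asymp\lambda^2+\varrho(\bo)^2,\qquad\varrho(\bo)=\sum_k|\omega_k|^{s_k}.
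\]
The upper bound in (A3) forces $\sum_k\alpha_k/s_k\le2$ for every monomial $\bo^\alpha$ of $\psi$. So $\psi_\lambda$ has bounded coefficients, and
\begin{equation}\label{eq:symbol}
|\partial_k^j(1/\psi_\lambda)|\le C_j\varrho^{-2-j/s_k}\le C_j\varrho^{-2}|\omega_1|^{-j}\qquad\text{for }|\omega_1|\ge1.
\end{equation}
In these coordinates, $\Lambda$ has spacing $1/M$ along the lines $\R\times\{\mathbf z\}$, $\mathbf z\in\Gamma$. Here $\Gamma$ is the image of $\mathbf A\Z^{d-1}$ under a diagonal matrix of determinant one. By Mahler's theorem, $\Gamma$ and its dual $\Gamma^*=\{\theta:\theta\cdot\Gamma\subset2\pi\Z\}$ have minimal distances and covering radii of order one.

\emph{Step 2: The precision on the infinite lattice.} Write $\bo=(\xi,\theta)\in\R\times\R^{d-1}$ and $\mathbb T'=\R^{d-1}/\Gamma^*$. A fundamental domain for the dual of $\Lambda$ is $\mathbb T=[-\pi M,\pi M]\times\mathbb T'$. For suitable shifts $\theta_l$ with $\theta_0=0$, the aliased spectral density is
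\[
F(\xi,\theta)=\sum_{l\in\Z}G(\xi+2\pi Ml,\theta+\theta_l),\qquad G(\xi,\theta)=\sum_{\theta'\in\Gamma^*}\frac1{\psi_\lambda(\xi,\theta+\theta')}.
\]
The stationary covariance operator on $\ell^2(\Lambda)$ has the continuous positive symbol $MF$. With $q=1/F$, its inverse has entries
\[
Q(\bx)=(2\pi)^{-d}M^{-2}\int_{\mathbb T}q(\bo)e^{\mathrm i\bo\cdot\bx}d\bo,\qquad\bx\in\Lambda.
\]
Let $\Lambda'$ be the set of points of $\Lambda$ off the first axis. We claim that
\begin{equation}\label{eq:spread}
\max_{\bx\in\Lambda'}|Q(\bx)|\le CM^{-2},\qquad\sum_{\bx\in\Lambda'}Q(\bx)^2\ge cM^{-3}.
\end{equation}
Let $q^\circ$ be $q$ minus its average over $\theta$. Its Fourier coefficients equal those of $q$ on $\Lambda'$ and vanish on the axis. By Parseval's identity, it suffices to show that $\int_{\mathbb T}|q^\circ|\le C$ and $\int_{\mathbb T}|q^\circ|^2\ge c$.

Let $|\xi|\ge1$ and $j\ge d$. By \eqref{eq:symbol} and integration by parts, the Fourier coefficient of $G(\xi,\cdot)$ at $\mathbf z\in\Gamma\setminus\{0\}$ is at most $C_j\|\mathbf z\|^{-j}|\xi|^{-j}$ in absolute value. Hence $F(\xi,\cdot)$ oscillates by at most $C_j|\xi|^{-j}$ for $1\le|\xi|\le\pi M$. Keeping a single term of the sum gives $q\le C(1+|\xi|)^{2s_1}$ on $\mathbb T$. Taking $j\ge4s_1+2$, we obtain $|q^\circ|\le C(1+|\xi|)^{-2}$, which proves the first bound.

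For the second bound, let $|\xi|\le1$, and let $U$ be a small fixed ball around $0$ in $\mathbb T'$. Then
\[
\int_{\mathbb T'\setminus U}F(\xi,\theta)\,d\theta\le C+C\sum_{l\ne0}|Ml|^{-s_1(2-\sum_{k\ge2}1/s_k)}\le C,
\]
because $\sum_k1/s_k<2$. By Markov's inequality, $q(\xi,\cdot)\ge c_0$ on a set of measure at least $c$, for a constant $c_0>0$. On the other hand, $q\le\psi_\lambda\le c_0/2$ on a fixed neighborhood of the origin when $\lambda$ is small. Thus $\int|q^\circ(\xi,\theta)|^2d\theta\ge c$ for $\xi$ in a fixed interval. This proves \eqref{eq:spread}.

\emph{Step 3: Boundary conditioning.} In the original coordinates, fix concentric balls $\X_1\subsetneq\X_2$ with $\overline{\X_2}\subset\X$. For $\bx_j\in\X_2$, let $v_j$ be a bump of height one and radius $c/M$ around $\bx_j$ in the rescaled coordinates. These bumps lie in $H$, have disjoint supports, and satisfy $\|v_j\|^2\le CM^{2s_1}$ in the rescaled norm. The argument for \eqref{eq:prec} also gives $Q(\bx_j-\bx_l)=\langle\Pi_\Lambda v_j,v_l\rangle$. The series involved converges in $H_0$ because $F$ and $1/F$ are bounded.

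In the original coordinates, both $\Lambda$ and $\locs\cup\X^c$ meet every translate of $B_{\lambda'}$ for $\lambda'=(Ch)^{s_{\min}}$. This box has diameter $O(h^{s_{\min}/s_1})$, and the two sets coincide in a fixed neighborhood of $\X_2$. Lemma~\ref{lem:decay}(b) with $L=\lceil\log^2n\rceil$ shows that $(\bK^{-1})_{jl}-Q(\bx_j-\bx_l)$ is negligible, uniformly for $\bx_j,\bx_l\in\X_2$. With $L$ proportional to distance, the same lemma shows that $\sum_{\bx\in\Lambda\setminus\X_2}Q(\bx_j-\bx)^2$ is negligible for $\bx_j\in\X_1$.

\emph{Step 4: The KL divergence.} Take $\gamma=\beta/(2d)$, so that $n^{1+\gamma}=o(nM)$. Let $\bm\Delta=\hat\bQ-\bK^{-1}$, and let $\mathbf J$ be the diagonal indicator matrix of the inputs in $\X_2$. There are at least $cn$ inputs in $\X_1$. Summing over the entries at which $\hat\bQ$ is zero, and using \eqref{eq:spread} and Step~3, we get
\[
\|\mathbf J\bm\Delta\mathbf J\|_F^2\ge cnM^{-3}-Cn^{1+\gamma}M^{-4}-o(1)\ge cnM^{-3}.
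\]
Bessel's inequality for the orthogonal functions $v_l$ gives $\|\sum_ja_j\kappa_j\|^2\ge\sum_{\bx_l\in\X_2}a_l^2/\|v_l\|^2$. That is, $\bK\succeq cM^{-2s_1}\mathbf J$. If $\nu_1,\dots,\nu_n$ are the eigenvalues of $\bK\hat\bQ$, then
\[
E^2:=\sum_i(\nu_i-1)^2=\operatorname{tr}(\bK\bm\Delta\bK\bm\Delta)\ge cnM^{-4s_1-3}\ge cn^{1/2}.
\]
The KL divergence equals $\frac12\sum_i(\nu_i-1-\log\nu_i)$, and $\nu-1-\log\nu\ge(\nu-1)^2/(2\max\{1,\nu\})$. It is therefore at least $E^2/(4+4E)\ge cn^{1/4}$. Finally, a Vecchia precision matrix has at most $n(m+1)^2$ nonzero entries.
\end{proof}

\section{Proofs for the stochastic heat equation}

From now on we are in the setting of Proposition~\ref{prop:heat}. Put
\[
A=1-\partial_x^2,\qquad a=1+\xi^2,\qquad \ell=\sqrt h\asymp n^{-1/4},\qquad\rho(x)=\min\{\ell,x,1-x\}.
\]
Then $\|u\|^2=\iint\{(\partial_tu)^2+(Au)^2\}$, and the precision operator is $\mathcal L=-\partial_t^2+A^2$. Hats denote Fourier transforms in $x$. For functions of $x$, let $|w|_0$ be the $L^2$ norm, and let $(w,\tilde w)_1=\int(w'\tilde w'+w\tilde w)$, with norm $|w|_1$.

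\emph{Slice $k$} is the line $t=kh$, and $u_k=u(\cdot,kh)$. For a finite set of nodes $P\subset(0,1)$, the \emph{gaps} are the components of $(0,1)\setminus P$. Given $w$ in the Sobolev space $H_0^1(0,1)$, let $I_Pw\in H_0^1(0,1)$ agree with $w$ on $P$ and satisfy $AI_Pw=0$ on each gap. The map $I_P$ is an orthogonal projection for $(\cdot,\cdot)_1$. We often use that $\int_Jw^2\le|J|^2\int_J(w')^2$ if $w$ vanishes at an endpoint of the interval $J$.

\begin{lemma}\label{lem:trace}
(a) If the node sets $P_k$ have gaps of length at most $\ell$, then $\sum_k|u_k-I_{P_k}u_k|_1^2\le2\|u\|^2$ for all $u\in H$.

(b) Let $w\in H^1(\R)$ be supported in an interval $J$ with $|J|\le\ell$, whose concentric triple $3J$ lies in $(0,1)$. For $0<kh<1$, there is an extension $\tilde w\in H$ that equals $w$ on slice $k$, is supported in $3J\times\{|t-kh|\le|J|^2/3\}$, and satisfies $\|\tilde w\|\le C|w|_1$. In particular, it vanishes on the other slices.
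\end{lemma}

\begin{proof}
(a) Minimizing over $f$ with $f(0)$ fixed gives $a\tanh(ah)|f(0)|^2\le\int_0^h(|f'|^2+a^2|f|^2)$. Apply this to $f=\hat u(\xi,kh+\cdot)$. It shows that $u_k\in H^1$. Since $a\coth(ah)\le a+1/h$, the Cauchy--Schwarz inequality gives
\[
(w,u_k)_1^2\le\big(|w|_1^2+h^{-1}|w|_0^2\big)E_k,
\]
where $E_k$ is the part of $\|u\|^2$ from $kh<t<(k+1)h$. For $w=u_k-I_{P_k}u_k$, we have $(w,u_k)_1=|w|_1^2$ and $|w|_0^2\le h|w|_1^2$. Hence $|w|_1^2\le2E_k$, and we sum over $k$.

(b) Let $w^\sharp(\cdot,t)=e^{-|t-kh|A}w$. Then $\|w^\sharp\|^2=2|w|_1^2$, and $|w^\sharp(\cdot,t)|_j\le|w|_j$ for $j=0,1$. Multiply $w^\sharp$ by a smooth cutoff of scales $|J|$ in $x$ and $|J|^2$ in $t$ that equals one on $J\times\{kh\}$. The product has squared norm at most $C(|w|_1^2+|J|^{-2}|w|_0^2)\le C|w|_1^2$.
\end{proof}

For $u=\sum_j\mu_j\kappa_j\in V$, let $\mu_k^u(w)=\sum\mu_jw(x_j)$, where the sum is over the inputs $\bx_j=(x_j,kh)$ on slice $k$. Thus $\langle u,f\rangle=\sum_k\mu_k^u(f_k)$ for $f\in H$. The next lemma splits $\mu_k^u$ into a Markov part and a smooth part. It uses the norm $\|u\|_*^2=\iint_\X u^2/\rho^4$. Hardy's inequality $\int_0^\infty w^2/x^4\le C\int_0^\infty(w'')^2$, valid for $w(0)=w'(0)=0$, gives $\|u\|_*\le C\|u\|+h^{-1}\|u\|_{L^2}$ on $H$. With Lemma~\ref{lem:decay}(a), we obtain
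\begin{equation}\label{eq:star}
\|u\|_*\le Ch^{-1}\|u\|\ \text{ always},\qquad\|u\|_*\le C\|u\|\ \text{ if $u$ vanishes on a $2h$-dense set}.
\end{equation}

\begin{lemma}\label{lem:split}
For $u\in V$ there are smooth functions $N_ku$ on $(0,1)$, linear in $u$, such that
\begin{equation}\label{eq:split}
\mu_k^u(w)=2(u_k,w)_1+\int w\,N_ku
\end{equation}
for all $w\in H^1$ with compact support in $(0,1)$. Moreover, for all $j\ge0$,
\begin{equation}\label{eq:N}
|\partial_x^jN_ku|\le C_j\rho^{-3/2-j}\|u\|_*,\qquad\sum_k|\rho N_ku|_0^2\le C\|u\|_*^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define $N_ku=\mu_k^u-2Au_k$ as a distribution on $(0,1)$. Fix $x_0$, and put $\rho_0=\rho(x_0)$. Let $\zeta$ be a smooth cutoff supported in the box $\Omega=\{|x-x_0|\le\rho_0/2,\ |t-kh|\le\rho_0^2/2\}$, adapted to its scales, and equal to one on the concentric box with half the side lengths.

Let $w$ be smooth and supported within $\rho_0/8$ of $x_0$. The function $w^\sharp$ from the previous proof satisfies $\mathcal Lw^\sharp=2Aw\otimes\delta_{kh}$. Hence
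\[
\mu_k^u(w)=\langle u,\zeta w^\sharp\rangle=2(u_k,w)_1+\iint u\,[\mathcal L,\zeta]w^\sharp,
\]
where $[\mathcal L,\zeta]=\mathcal L\zeta-\zeta\mathcal L$. The kernel of $e^{-|t|A}$ is $\Phi(x,t)=(4\pi|t|)^{-1/2}e^{-|t|-x^2/(4|t|)}$. It is smooth away from the origin, including across $t=0$. Thus, for $|z-x_0|<\rho_0/8$,
\[
N_ku(z)=\iint u\,[\mathcal L,\zeta]\Phi(\cdot-z,\cdot-kh).
\]
The commutator vanishes on the inner box. By scaling, the $j$th $z$-derivative of the function multiplying $u$ is at most $C_j\rho_0^{-5-j}$. Since $|\Omega|=\rho_0^3$ and $\rho\asymp\rho_0$ on $\Omega$,
\[
|\partial_x^jN_ku(x_0)|^2\le C_j\rho_0^{-3-2j}\iint_\Omega u^2/\rho^4 .
\]
This gives the first bound in \eqref{eq:N}. For the second, take $j=0$, multiply by $\rho_0^2$, integrate over $x_0$, and sum over $k$. Identity \eqref{eq:split} extends from smooth $w$ by density.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:heat}]
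Fix any ordering and any conditioning sets of size at most $m$. Put
\[
\beta=\epsilon/6,\qquad b=\ell n^{-\beta},\qquad M=M_0m,\qquad\eta=b/M,
\]
where $M_0\ge8$ is a large even integer depending on $\epsilon$. Since $m\le n^{1/4-\epsilon}$, we have $h/\eta\le Cn^{-5\beta}$.

Choose $\lfloor1/(2b)\rfloor$ disjoint open intervals of length $b$ in $[1/4,3/4]$. A \emph{block} is one of these intervals on one slice. Pair the blocks over the same interval on slices $2j-1$ and $2j$. This gives at least $c/(hb)$ pairs. Divide each block into $M$ cells of length $\eta$, and each cell into five equal open parts. A cell is \emph{full at stage $i$} if each part contains one of the first $i$ inputs. All cells are full at stage $n$.

In each pair, let $B$ be the block that first has $M/2$ full cells, and let $i_B$ be the stage at which this happens. At that stage, at least $M/2$ cells of the other block $B'$ are not full. Let $k$ and $k'$ be the slices of $B$ and $B'$. Let $w_B\ge0$ be a fixed smooth bump, rescaled to have support in the interval of $B$ and integral one. Define
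\[
T_B(u)=\int w_B\,N_ku,\qquad u\in V.
\]
We bound the sum of $T_B(\phi_i)^2$ over $i>i_B$ from below, and then from above in terms of the errors $e_i$.

\emph{Step 1: For every pair,}
\begin{equation}\label{eq:step1}
\sum_{i>i_B}T_B(\phi_i)^2\ge c\,b\,\eta^2\ell^{-6}.
\end{equation}
Define $Y\in H_0$ by
\[
\hat Y(\xi,t)=\hat w_B(\xi)\,\frac{\sinh\{a(h-|t-kh|)_+\}}{\sinh(ah)}.
\]
It equals $w_B$ on slice $k$ and zero on the other slices. Computing the jumps of $\partial_tY$ gives
\[
\langle u,Y\rangle=2(u_k,w_B)_1+\int u_k\,(G_0*w_B)-\int(u_{k-1}+u_{k+1})(G_1*w_B),
\]
where $\hat G_0=2a\{\coth(ah)-1\}$ and $\hat G_1=a/\sinh(ah)$. Since $ah=h+(\ell\xi)^2$ and $\hat G_1>0$, scaling shows that
\begin{equation}\label{eq:G}
|G_0|_0+|G_1|_0\le C\ell^{-5/2},\qquad G_1(x)\ge c\ell^{-3}\quad\text{for }|x|\le c\ell .
\end{equation}

Let $\zeta(x)$ be a fixed smooth cutoff supported in $(0,1)$ and equal to one on $[1/8,7/8]$. Then $\zeta Y\in H$, so $\mu_k^u(w_B)=\langle u,\zeta Y\rangle$. We check that $\|(1-\zeta)Y\|$ is negligible. Uniformly for $0\le\sigma\le1$, the functions $\sinh(\sigma z)/\sinh z$ and $z\cosh(\sigma z)/\sinh z$ are holomorphic and $O(1+|z|)$ on the strip $|\operatorname{Im}z|\le1$. So the multiplier in $\hat Y$, and $h$ times its $t$-derivative, have $j$th $\xi$-derivatives bounded by $C_j\ell^j(1+\ell|\xi|)^{j+2}$. Up to a phase, $\hat w_B$ is a fixed Schwartz function of $b\xi$. At distance $D\ge1/8$ from the block, each integration by parts in $\xi$ therefore gains a factor of order $\ell^2/(bD)\le Cn^{\beta-1/4}/D$. This applies to $Y$, $\partial_xY$, $\partial_x^2Y$ and $\partial_tY$, as required. By \eqref{eq:split},
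\begin{equation}\label{eq:T}
T_B(u)=\int u_k\,(G_0*w_B)-\int(u_{k-1}+u_{k+1})(G_1*w_B)+O(n^{-10}\|u\|).
\end{equation}

In each of $M/2$ cells of $B'$, choose a part that is empty at stage $i_B$, and place on it a rescaled copy of a fixed nonnegative bump of height one. Let $v$ be the sum of the extensions of these bumps from Lemma~\ref{lem:trace}(b). Their supports have bounded overlap, so $\|v\|^2\le CM/\eta=Cb/\eta^2$. Also $v_{k'}\ge0$ and $\int v_{k'}\ge cb$, and $v$ vanishes on the other slices.

Let $u$ be the projection of $v$ onto $V$. Since $v$ vanishes at the first $i_B$ inputs, $u\in\operatorname{span}\{\phi_i:i>i_B\}$. Since $u-v$ vanishes on $\locs$, Lemma~\ref{lem:trace}(a) gives $|u_j-v_j|_0\le\sqrt2\,h\|v\|$ on every slice $j$. By \eqref{eq:G} and \eqref{eq:T},
\[
|T_B(u)|\ge cb\ell^{-3}-C\ell^{-5/2}h\,b^{1/2}/\eta\ge cb\ell^{-3},
\]
because $(\ell/b)^{1/2}h/\eta\to0$. The left side of \eqref{eq:step1} is at least $T_B(u)^2/\|u\|^2$, and $\|u\|\le\|v\|$. This proves \eqref{eq:step1}.

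\emph{Step 2: For every $i$,}
\begin{equation}\label{eq:step2}
\sum_{B:\ i_B<i}T_B(\phi_i)^2\le C\,b^{-1}\eta^{-2}e_i^2+Cn^{-9}.
\end{equation}
Let $i_B<i$. Call a cell $J$ of $B$ \emph{unused} if it is full at stage $i-1$ and contains no input with index in $g(i)\cup\{i\}$. The block has at least $M/2-m-1\ge M/4$ unused cells. In each, choose earlier inputs in the first, third and fifth parts. Let $w_J$ be the continuous function that equals one at the middle input, vanishes at and beyond the outer two, and satisfies $Aw_J=0$ in between. Then $w_J\ge0$, $\int w_J\asymp\eta$, and $|w_J|_1^2\le C/\eta$.

The distribution $Aw_J$ consists of point masses at three zeros of $\phi_i$. The first term in \eqref{eq:split} therefore vanishes, and the extension $\tilde w_J$ satisfies
\[
\langle\phi_i,\tilde w_J\rangle=\int w_J\,N_k\phi_i=N_k\phi_i(z_J)\int w_J
\]
for some $z_J\in J$. The functions $\tilde w_J$ vanish at all inputs indexed by $g(i)\cup\{i\}$, and their supports have bounded overlap. Testing the definition of $e_i$ with their linear combinations gives $\sum_J\langle\phi_i,\tilde w_J\rangle^2\le Ce_i^2/\eta$. Hence
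\begin{equation}\label{eq:cells}
\sum_{B:\ i_B<i}\ \sum_{J\subset B\text{ unused}}N_k\phi_i(z_J)^2\le C\eta^{-3}e_i^2 .
\end{equation}

We now pass from the points $z_J$ to the whole block. By \eqref{eq:star} and \eqref{eq:N}, $N_k\phi_i$ differs on $B$ from a Taylor polynomial $\pi$ of degree less than $r$ by at most $C_rn^{-\beta r}\ell^{-3/2}h^{-1}$. Fix $r=r(\epsilon)$ so that this is $O(n^{-5})$, and take $M_0\ge32r$. At least $M/8$ unused cells of $B$ satisfy $\pi(z_J)^2\le8M^{-1}\sum_{J'}\pi(z_{J'})^2$, where $J'$ runs over the unused cells of $B$. Among their points $z_J$ we can select $r$ at mutual distances at least $b/(32r)$. Lagrange interpolation at these points gives $\sup_B\pi^2\le CM^{-1}\sum_J\pi(z_J)^2$. Consequently,
\[
T_B(\phi_i)^2\le CM^{-1}\sum_{J\subset B\text{ unused}}N_k\phi_i(z_J)^2+Cn^{-10}.
\]
There are at most $n$ blocks and $M\eta=b$, so \eqref{eq:cells} implies \eqref{eq:step2}.

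\emph{Step 3: Conclusion.} Sum \eqref{eq:step1} over the pairs and \eqref{eq:step2} over $i$. Since $\ell^6=h^3$,
\[
c\,\eta^2h^{-4}\le C\,b^{-1}\eta^{-2}\sum_ie_i^2+Cn^{-8}.
\]
The left side tends to infinity, so the last term can be absorbed. We obtain
\[
\sum_ie_i^2\ge c\,b^5h^{-4}M^{-4}\ge c\,n^{3/4-5\beta}m^{-4}.
\]
Lemma~\ref{lem:dual} now gives \eqref{eq:heatlower}.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:heat}]
Let $\beta=\epsilon/6$ and $M=\lfloor c_1m/\log^3n\rfloor$ for a small constant $c_1$. Then $M\to\infty$, uniformly over the stated range of $m$.

\emph{Step 1: Ordering and conditioning sets.} Starting from $x=0$, take steps of length $h\max\{1,\lfloor\rho(x)/(2Mh)\rfloor\}$ until reaching $1$. Let $P$ be the set of points visited in $(0,1)$. It contains $h$ and $1-h$. Every step has length at least $\max\{h,\rho(x)/(4M)\}$, so an interval of length $\ell$ contains at most $CM\log n$ nodes. Let $U$ be the union of the gaps longer than $h$. Each such gap $J$ satisfies
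\begin{equation}\label{eq:gap}
h<|J|\le\rho(x)/M\qquad\text{for all }x\in J.
\end{equation}

Call an input \emph{coarse} if its spatial coordinate is in $P$, and \emph{fine} otherwise. There are at least $\sqrt n$ coarse inputs. They are $h$-dense, with at most $CM\log n$ in any translate of $B_h=[-\ell,\ell]\times[-h,h]$. Order them first, as in Proposition~\ref{prop:upper}. With conditioning sets of size $CM\log^3n$, they contribute at most $1/n$ to \eqref{eq:kl}.

Order the fine inputs arbitrarily. For a fine input $\bx_i$, let $g(i)$ index the nearest earlier input on each side within its slice, together with all coarse inputs in $\bx_i+(L+1)B_h$. Here $L$ is a large multiple of $\log n$. All conditioning sets have size at most $CM\log^3n\le m$.

\emph{Step 2: The error at one fine input.} Let $f$ be as in the definition of $e_i$. Let $I^{(i)}f_k$ be the interpolant of $f_k$ at those of the first $i$ inputs that lie on slice $k$, and put $w_k=I^{(i)}f_k-I_Pf_k$. Then
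\[
\langle\phi_i,f\rangle=\sum_k\mu_k^{\phi_i}(I_Pf_k)+\sum_k\mu_k^{\phi_i}(w_k).
\]
The functions $I_Pf_k$ are bounded by $C$ and vanish at the inputs in $\bx_i+LB_h$. By \eqref{eq:tail}, the first sum is $O(n^{-2})$.

The function $w_k=I^{(i)}(f_k-I_Pf_k)$ vanishes outside $U$. Lemma~\ref{lem:trace}(a) gives $\sum_k|w_k|_1^2\le2$, and then \eqref{eq:gap} gives $\sum_k|w_k/\rho|_0^2\le2M^{-2}$. The distribution $Aw_k$ consists of point masses at the first $i$ inputs. It has no mass at $\bx_i$: on that slice, $I^{(i)}f_k$ vanishes near $x_i$, and $AI_Pf_k=0$ there. Since $\phi_i$ vanishes at the earlier inputs, the first term in \eqref{eq:split} is zero. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ei}
e_i^2\le CM^{-2}\sum_k\int_U\rho^2(N_k\phi_i)^2+Cn^{-4}.
\end{equation}
As $\phi_i$ vanishes at the coarse inputs, \eqref{eq:star} and \eqref{eq:N} show that $e_i^2\le CM^{-2}\le1/2$.

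\emph{Step 3: A second factor of $M^{-2}$.} We claim that if $u\in V$ vanishes at the coarse inputs, then
\begin{equation}\label{eq:gain}
|N_ku(x)|\le Cn^{3\beta/2}M^{-1}\rho(x)^{-3/2}\|u\|,\qquad x\in U.
\end{equation}
Assume that $\|u\|=1$, so that $\|u\|_*\le C$. Put $\rho_0=\rho(x)$. Let $w$ be a smooth mollifier centered at $x$, of width $n^{-\beta}\rho_0$, with integral one and with vanishing moments of orders $1,\dots,\lceil1/\beta\rceil$. Then $|w|_1\le Cn^{3\beta/2}\rho_0^{-3/2}$. By Taylor's formula and \eqref{eq:N},
\[
\Big|N_ku(x)-\int w\,N_ku\Big|\le Cn^{-1}\rho_0^{-3/2}.
\]
Let $I$ denote interpolation at all grid nodes. The function $w-Iw$ is supported within $\rho_0/2$ of $x$, and $|w-Iw|_0\le h|w|_1$. By \eqref{eq:N} and \eqref{eq:gap},
\[
\Big|\int(w-Iw)N_ku\Big|\le C(h/\rho_0)|w|_1\le CM^{-1}|w|_1 .
\]

It remains to bound $\int(Iw)N_ku$. Extend $w$ from slice $k$ by Lemma~\ref{lem:trace}(b), and let $v$ be the projection of the extension onto $V$. Then $Iv_k=Iw$, and $v$ vanishes at the inputs on all other slices. So $\|v\|_*\le C|w|_1$ by \eqref{eq:star}. Expand both sides of
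\[
\sum_j\mu_j^u(Iv_j)=\langle u,v\rangle=\sum_j\mu_j^v(Iu_j)
\]
by \eqref{eq:split}. This is allowed because $Iw$ has compact support and each $Iu_j$ vanishes outside $U$. The terms involving $(\cdot,\cdot)_1$ cancel, since $I$ is an orthogonal projection. Thus
\[
\int(Iw)N_ku=\sum_j\int(Iu_j)N_jv .
\]
Since $I_Pu_j=0$, Lemma~\ref{lem:trace}(a) and \eqref{eq:gap} give $\sum_j|Iu_j/\rho|_0^2\le2M^{-2}$. By \eqref{eq:N}, the right side is at most $CM^{-1}|w|_1$ in absolute value. This proves \eqref{eq:gain}.

\emph{Step 4: Conclusion.} The functions $\phi_i$ of the fine inputs are orthonormal, and their linear combinations vanish at the coarse inputs. Hence \eqref{eq:gain} implies
\[
\sum_{i\text{ fine}}N_k\phi_i(x)^2\le Cn^{3\beta}M^{-2}\rho(x)^{-3},\qquad x\in U.
\]
There are fewer than $1/h$ slices, and $\int_U\rho^{-1}\le\ell^{-1}+C\log n\le C/\ell$. Summing \eqref{eq:ei} and applying Lemma~\ref{lem:dual}, we find
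\[
\KL(p\,\|\,\hat p)\le Cn^{3\beta}h^{-3/2}M^{-4}+C/n\le Cn^{3/4+\epsilon/2}(\log n)^{12}\,m^{-4}.
\]
This implies \eqref{eq:heatupper} for large $n$.
\end{proof}

\end{document}
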